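\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Order $n^{-1}$ bounds for asymptotically chi-square distributed
statistics by a reflection argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaunt and Reinert used Stein's method to obtain an explicit $O(n^{-1})$
bound, for smooth test functions, on the distance between an even function
of a normalised sum of $n$ independent random vectors and the same function
of a normal vector. We give a short elementary proof, with a bound no larger
than theirs. The third order term left by Lindeberg's replacement is the
mean of an odd function of a sum, and we estimate it by reversing the signs
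of the summands one at a time. Their theorems on Friedman's statistic and
the power divergence statistics follow. As a supplement, we give a short
proof of the optimal $O(r/n)$ bound for Friedman's statistic with $r$
treatments.
\end{abstract}

\section{Introduction}

In this paper, we give a simpler proof of the main theorem of Gaunt and
Reinert \cite[Theorem 2.4]{gr16}. It concerns a normalised sum $W$ of $n$
independent centred random vectors, a centred normal vector $Z$ with the
same covariance matrix, and an even function $g$ whose derivatives grow
polynomially. It bounds $|\E h(g(W))-\E h(g(Z))|$ by an explicit quantity of
order $n^{-1}$. The summands may have different distributions and the
covariance matrix may be singular. Our proof keeps this generality, needs
the same moments and derivatives, and does not increase any constant;
Remark \ref{compare} makes the comparison precise. It also gives the
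companion bound for vanishing third moments \cite[Theorem 2.5]{gr16} and
both statistical applications \cite[Theorems 3.1 and 3.3]{gr16}.

\subsection{The statistics and their rates of convergence}

Let $\pi_1,\ldots,\pi_n$ be independent uniform permutations of
$\{1,\ldots,r\}$, $r\geq2$. Friedman's statistic \cite{friedman} is
\begin{equation}\label{fried}
F_r=\sum_{j=1}^r\bigg(\frac1{\sqrt n}\sum_{i=1}^nX_{ij}\bigg)^2,\qquad
X_{ij}=\sqrt{\frac{12}{r(r+1)}}\Big(\pi_i(j)-\frac{r+1}2\Big).
\end{equation}
For multinomial counts $U_1,\ldots,U_r$ from $n$ trials with positive cell
probabilities $p_1,\ldots,p_r$, the power divergence statistics \cite{cr}
are
\begin{equation}\label{pd}
T_\lambda=\frac2{\lambda(\lambda+1)}\sum_{j=1}^r
U_j\bigg[\Big(\frac{U_j}{np_j}\Big)^\lambda-1\bigg],\qquad\lambda\in\R,
\end{equation}
with $T_0$ and $T_{-1}$ defined by continuity. Pearson's statistic is $T_1$.
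All these statistics have the limit law $\chi^2_{(r-1)}$, and we write
$\chi^2_{(r-1)}h$ for the mean of $h$ under this law.

For smooth $h$, the rate $n^{-1}$ was proved for $T_1$ in \cite{gpr}. It was
proved in \cite{gr16} for $F_r$, and for $T_\lambda$ when $\lambda$ is a
positive integer or exceeds $5$. Gaunt \cite{g22} later gave explicit bounds
for all $\lambda>-1$, and Gaunt and Reinert \cite{gr23} improved their
$O(r^5/n)$ bound for $F_r$ to the optimal $O(r/n)$.

\subsection{Elements of the method}

A third order Taylor expansion of $\E h(g(W))-\E h(g(Z))$ leaves a term that
appears to be of order $n^{-1/2}$. When $g$ is even this term is the mean of
an odd function, and the task is to gain a second factor $n^{-1/2}$ from the
oddness. In \cite{gr16}, following \cite{g20,gpr}, one solves a multivariate
normal Stein equation, and then a second Stein equation whose right-hand
side is a third derivative of the first solution. Non-uniform bounds on both
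solutions are imported from \cite{g20}. The later work of Gaunt and
Sutcliffe \cite{gs1,gs2} sharpens those bounds and extends the theory within
the same scheme.

The gain from symmetry is also classical in the theory of asymptotic
expansions for smooth functions \cite{barbour,gh,hipp}, where the first
Edgeworth term vanishes on even functions. Expansions can be obtained by
iterating Lindeberg's replacement \cite{lindeberg}, so that the third order
term is itself compared with its normal counterpart; see
\cite{bgpr,bergstrom}. That is the earlier method closest to ours.

We use Lindeberg's replacement once, and make no second normal
approximation. If $f$ is odd, then
\[
2\,\E f(V)=\E f(V)-\E f(-V),
\]
so it is enough to compare a sum $V$ with its own reflection. We do this by
reversing one summand at a time. In each difference $f(y+x)-f(y-x)$ the
terms of even order cancel identically and the linear term has mean zero.
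One remainder is left, and there is no equation to solve. Replacement, sign
changes and the relevance of parity are all old ideas. Our contribution is
to use this comparison in place of the second normal approximation, and to
show that it gives the explicit bound of \cite{gr16}.

\subsection{Outline of the paper}

Sections 2.1 and 2.2 contain the whole proof of the main theorem, and
Section 2.3 adapts it to functions that are nearly even. Section 3 treats
the statistics (\ref{fried}) and (\ref{pd}). Stein's method appears only in
the supplementary Theorem \ref{optimal}, on which nothing else depends.

\section{General bounds for the distance between $g(W)$ and $g(Z)$}

\subsection{Preliminary lemmas}

Fix non-negative constants $A$, $B_t$ and $r_t$, and let
\[
P(w)=A+\sum_{t=1}^dB_t|w_t|^{r_t},\qquad w\in\R^d.
\]
Let $X_i=(X_{i1},\ldots,X_{id})$, $1\leq i\leq n$, be independent centred
random vectors with $\E|X_{ij}|^{r_t+4}<\infty$ for all $i,j,t$. This
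condition makes every expectation in this section finite. Put
$\xi_i=X_i/\sqrt n$ and $W=\sum_i\xi_i$. Let $\gamma_1,\ldots,\gamma_n$ be
centred normal vectors, independent of each other and of the $X_i$, with
$\mathrm{Cov}\,\gamma_i=\mathrm{Cov}\,\xi_i$. Then $Z=\sum_i\gamma_i$ has the
same covariance matrix $\Sigma=(\sigma_{jk})$ as $W$.

We write $|x|$ for the Euclidean norm, $|x|_1=\sum_j|x_j|$ and
$D_x=\sum_jx_j\partial_j$. If all partial derivatives of $f$ of order $k$
are bounded in absolute value by $cP$, then $|D_x^kf|\leq c|x|_1^kP$. The
bounds of \cite{gr16} are built from weights of the form
\[
K_q(x)=A+\sum_{t=1}^dq^{r_t}B_t
\big(2^{r_t}\E|W_t|^{r_t}+2^{r_t}|x_t|^{r_t}+\E|Z_t|^{r_t}\big),
\qquad q=2,3,
\]
and our first lemma serves only to express moments in these terms.

\begin{lemma}\label{moment}
Let $V=\sum_i\varepsilon_i\xi_i+\sum_i\tau_i\gamma_i$, with constants
$\varepsilon_i\in\{-1,0,1\}$ and $\tau_i\in[0,1]$. For $x\in\R^d$ and
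$|\theta|\leq1$, we have $\E P(V+\theta x)\leq K_q(x)$ with $q=3$. If no
$\varepsilon_i$ is $-1$, we may take $q=2$.
\end{lemma}

\begin{proof}
Fix $t$ and put $\rho=r_t$. Suppose $\rho\geq1$. By Jensen's inequality, a
sum of some of the $\xi_{it}$ has $L^\rho$ norm at most $\|W_t\|_\rho$.
Grouping the summands by sign, we obtain
\begin{align*}
\|V_t+\theta x_t\|_\rho&\leq(q-1)\|W_t\|_\rho+|x_t|+\|Z_t\|_\rho\\
&\leq q\max\{2\|W_t\|_\rho,\,2|x_t|,\,\|Z_t\|_\rho\},
\end{align*}
and we raise this to the power $\rho$. If $\rho<1$, then
$\E|V_t+\theta x_t|^\rho\leq\sigma_{tt}^{\rho/2}+|x_t|^\rho$, because
$\E V_t^2\leq\sigma_{tt}$. Also
$\sigma_{tt}^{\rho/2}\leq2^\rho\E|Z_t|^\rho$. Indeed, a standard normal $N$
has $\E\log|2N|=\frac12(\log2-0.577\ldots)>0$, so that $\E|2N|^\rho\geq1$ by
Jensen's inequality.
\end{proof}

The next lemma is the reflection step. Let
$\beta_i=\E[\,|X_i|_1^3K_3(\xi_i)]$.

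\begin{lemma}\label{reflect}
Let $f\in C^3(\R^d)$ be odd, with third order partial derivatives bounded in
absolute value by $cP$. Let $V=\xi_1+\cdots+\xi_m+\Gamma$, where
$0\leq m\leq n$ and $\Gamma$ is the sum of some, possibly none, of the
$\gamma_i$. Then
\[
|\E f(V)|\leq\frac c{6n^{3/2}}\sum_{j=1}^m\beta_j.
\]
\end{lemma}

\begin{proof}
Reversing the signs of $\xi_1,\ldots,\xi_m$ turns $V$ into a vector
distributed as $-V$, since $\Gamma$ is symmetric. We reverse them one at a
time. With $Y_j=\sum_{k<j}\xi_k-\sum_{j<k\leq m}\xi_k+\Gamma$, this gives
\[
2\,\E f(V)=\E f(V)-\E f(-V)=\sum_{j=1}^m\E[f(Y_j+\xi_j)-f(Y_j-\xi_j)].
\]
By Taylor's formula,
\[
f(y+x)-f(y-x)=2D_xf(y)
+\frac12\int_{-1}^1(1-|\theta|)^2D_x^3f(y+\theta x)\,\mathrm d\theta.
\]
Take $y=Y_j$ and $x=\xi_j$, which are independent. The first term has mean
zero. By Lemma \ref{moment}, applied conditionally on $\xi_j$, the mean of
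the second is at most $c\beta_j/(3n^{3/2})$ in absolute value.
\end{proof}

\subsection{The approximation theorem for polynomial $P$}

As in \cite{gr16}, we write $g\in C_P^m(\R^d)$ if every partial derivative
$\partial^kg$ of order $k$, $1\leq k\leq m$, exists and satisfies
$|\partial^kg|^{m/k}\leq P$. We write $h\in C_b^m$ if $h',\ldots,h^{(m)}$
exist and are bounded on an interval containing the range of $g$. We set
$h_m=\sum_{k=1}^m{m\brace k}\|h^{(k)}\|$, where $\|\cdot\|$ is the supremum
norm and ${m\brace k}$ counts the partitions of $m$ objects into $k$ blocks.
Finally, let
\begin{gather*}
s_i=\sum_{j,k}|\E X_{ij}X_{ik}|,\qquad
\kappa_i=\sum_{j,k,l}|\E X_{ij}X_{ik}X_{il}|,\\
\alpha_i=\E[\,|X_i|_1^4K_2(\xi_i)]+3s_i^2K_2(0).
\end{gather*}

\begin{theorem}\label{main}
(i) If $g\in C_P^4(\R^d)\cap C_P^6(\R^d)$ is even and $h\in C_b^6$, then
\begin{equation}\label{bound}
|\E h(g(W))-\E h(g(Z))|\leq M_*:=\frac{h_4}{24n^2}\sum_{i=1}^n\alpha_i
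+\frac{h_6}{72n^3}\sum_{i=1}^n\kappa_i\sum_{j=1}^n\beta_j.
\end{equation}
(ii) If every $\kappa_i$ is zero, then the first term of $M_*$ is a bound
for all $g\in C_P^4(\R^d)$, even or not, and all $h\in C_b^4$.
\end{theorem}

\begin{proof}
Let $H=h\circ g$. By the chain rule, a partial derivative of $H$ of order
$m$ is a sum over the partitions of $\{1,\ldots,m\}$. A partition into $k$
blocks contributes $h^{(k)}(g)$ times a product of derivatives of $g$ whose
orders add up to $m$. Hence
\begin{equation}\label{chain}
|\partial^mH|\leq h_mP\qquad\text{if }g\in C_P^m(\R^d).
\end{equation}
We may assume that $H$ is smooth. Otherwise, convolve it with a smooth even
probability density of shrinking support; this preserves parity and replaces
$P$ in (\ref{chain}) by $(1+\epsilon)P+\epsilon$, with $\epsilon\to0$.

With $V_i=\sum_{j<i}\xi_j+\sum_{j>i}\gamma_j$, Lindeberg's telescoping sum is
\begin{equation}\label{lind}
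\E H(W)-\E H(Z)=\sum_{i=1}^n\E[H(V_i+\xi_i)-H(V_i+\gamma_i)].
\end{equation}
Put
\[
L_i=\frac1{2n}\sum_{j,k}\E[X_{ij}X_{ik}]\,\partial_j\partial_k,\qquad
f_i=\frac1{6n^{3/2}}\sum_{j,k,l}\E[X_{ij}X_{ik}X_{il}]\,
\partial_j\partial_k\partial_lH.
\]
Gaussian integration by parts shows that
$\theta\mapsto\E H(v+\sqrt\theta\gamma_i)$ has derivative
$\E L_iH(v+\sqrt\theta\gamma_i)$, and likewise with $L_iH$ in place of $H$.
Taylor's formula and independence therefore give
\begin{align*}
\E H(V_i+\xi_i)&=\E(H+L_iH)(V_i)+\E f_i(V_i)
+\int_0^1\frac{(1-\theta)^3}6\,\E D_{\xi_i}^4H(V_i+\theta\xi_i)\,
\mathrm d\theta,\\
\E H(V_i+\gamma_i)&=\E(H+L_iH)(V_i)
+\int_0^1(1-\theta)\,\E L_i^2H(V_i+\sqrt\theta\gamma_i)\,\mathrm d\theta.
\end{align*}
By (\ref{chain}) and Lemma \ref{moment}, the two integrals are at most
$h_4\E[\,|X_i|_1^4K_2(\xi_i)]/(24n^2)$ and $h_4s_i^2K_2(0)/(8n^2)$ in
absolute value. Substituting in (\ref{lind}), we obtain
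\begin{equation}\label{third}
|\E H(W)-\E H(Z)|\leq\frac{h_4}{24n^2}\sum_{i=1}^n\alpha_i
+\sum_{i=1}^n|\E f_i(V_i)|.
\end{equation}
This proves (ii), where $f_i=0$.

In case (i), $H$ is even, so $f_i$ is odd. Its third order partial
derivatives are bounded by $h_6\kappa_iP/(6n^{3/2})$, and Lemma
\ref{reflect} gives
\[
\sum_{i=1}^n|\E f_i(V_i)|\leq\frac{h_6}{36n^3}\sum_{j<i}\kappa_i\beta_j.
\]
Numbering the summands backwards would give $\sum_{j>i}\kappa_i\beta_j$
instead. The smaller of these two sums is at most
$\frac12\sum_i\kappa_i\sum_j\beta_j$, which proves (i).
\end{proof}

\begin{remark}\label{compare}
\begin{enumerate}
\item Theorem \ref{main} contains Theorems 2.4 and 2.5 of \cite{gr16}. In
the bound $M$ of their Theorem 2.4, carry out the sums over coordinates, and
discard the non-negative terms with prefactors $3|\E X_{ij}X_{ik}X_{il}|$
and $2|\E X_{ij}X_{ik}|$. What is left is
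\[
\frac{h_4}{24n^2}\sum_i\E\big[(|X_i|_1^4+9s_i|X_i|_1^2)K_2(\xi_i)\big]
+\frac{h_6}{72n^3}\sum_i\kappa_i\sum_j\E\big[|X_j|_1^3K_3'(\xi_j)\big],
\]
where $K_3'$ is $K_3$ with $2\E|Z_t|^{r_t}$ in place of $\E|Z_t|^{r_t}$.
(The exponent of this moment is misprinted as $r_t+1$ in their statement.
It is $r_t$ in their inequality (2.8), from which the term comes.) Since
$s_i\leq\E|X_i|_1^2$ and $K_2(0)\leq K_2(\xi_i)$, we have $M_*\leq M$. The
first sum in the display is exactly the bound of their Theorem 2.5.

\item We have made explicit two assumptions that are used in the proof in
\cite{gr16}. One is that the vectors $X_i$ are independent. The other is
that $g\in C_P^4(\R^d)$ in (i). This follows from $g\in C_P^6(\R^d)$ when
$A\geq1$, but the theorem is false without it. For example, take $d=1$,
$X_i=\pm1$, $h(x)=x$, $g(w)=\cos(\epsilon w)$ and $P=\epsilon^6$. As
$\epsilon\to0$ the error is asymptotic to $\epsilon^4/(12n)$, whereas
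$M=O(\epsilon^6)$.
\end{enumerate}
\end{remark}

\subsection{Relaxing the assumption of evenness}

Evenness was used only to make $f_i$ odd, so it is enough that the even part
of $f_i$ be small. Let
$\tilde h_3=\sum_{k=1}^3{3\brace k}(8\|h^{(k)}\|+\|h^{(k+1)}\|)$.

\begin{theorem}\label{nearly}
Let $g=a+\delta b\in C_P^4(\R^d)\cap C_P^6(\R^d)$, where $a$ is even and
$0\leq\delta\leq1$. Suppose that $a,b\in C_P^3(\R^d)$ and that
$|b|\,|\partial^ka|^{3/k}\leq P$ for $k=1,2,3$. Then, for $h\in C_b^6(\R)$,
\[
|\E h(g(W))-\E h(g(Z))|\leq M_*
+\frac{\delta\tilde h_3K_2(0)}{6n^{3/2}}\sum_{i=1}^n\kappa_i.
\]
\end{theorem}

\begin{proof}
Split $f_i$ in (\ref{third}) into its odd and even parts. As $P$ is even,
the odd part is bounded as before. In the chain rule for
$\partial^3(h\circ g)$, replacing $g$ by $a$ changes the term of a partition
with $k$ blocks by at most
$\delta\{(2^k-1)\|h^{(k)}\|+\|h^{(k+1)}\|\}P$. Since $\partial^3(h\circ a)$
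is odd, the even part of $f_i$ is bounded by
$\delta\tilde h_3\kappa_iP/(6n^{3/2})$. Finally, $\E P(V_i)\leq K_2(0)$.
\end{proof}

With $\delta=n^{-1/2}$, this is a version of \cite[Theorem 2.6]{gr16}. It has
the same order, but a different constant in the last term, since $K_2(0)$
also involves moments of $W$. We shall not need it below.

\section{Application to the Friedman, Pearson and power divergence
statistics}

In this section $d=r$, $g(w)=|w|^2$, and $h$ is defined on $[0,\infty)$.

\subsection{Friedman's statistic}

The vectors $X_i$ in (\ref{fried}) have exchangeable coordinates, with
\[
\sum_jX_{ij}=0,\qquad|X_i|^2=r-1,\qquad X_{ij}^2\leq3.
\]
Hence $\sigma_{jj}=1-1/r$ and $\sigma_{jk}=-1/r$ for $j\neq k$. Thus $\Sigma$
is the orthogonal projection onto $\{x:\sum_jx_j=0\}$, and
$|Z|^2\sim\chi^2_{(r-1)}$. Reversing the ranking changes $X_i$ to $-X_i$, so
$X_i$ is symmetric and $\kappa_i=0$. The following is
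\cite[Theorem 3.1]{gr16}, where the constant is $10797$.

\begin{theorem}\label{friedthm}
For $r\geq2$ and $h\in C_b^4$,
\[
|\E h(F_r)-\chi^2_{(r-1)}h|\leq3641\,r^5n^{-1}h_4.
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{main}(ii) with $P(w)=4+16\sum_tw_t^4$. From
$\E X_{it}^2\leq1$ and $\E X_{it}^4\leq3$ we get $\E W_t^4\leq3$. Also
$\xi_{it}^4\leq9$ and $\E Z_t^4\leq3$, so
\[
K_2(0)\leq K_2(\xi_i)\leq4+256r(48+144+3)\leq49922r.
\]
Moreover $|X_i|_1^4\leq r^2|X_i|^4\leq r^4$ and
$3s_i^2=12(r-1)^2\leq\frac34r^4$. Therefore
$\alpha_i\leq\frac74\cdot49922r^5\leq24\cdot3641r^5$.
\end{proof}

The optimal order $r/n$ was obtained in \cite[Theorem 1.1]{gr23} by a long
argument combining exchangeable pairs with local couplings. As a supplement,
we show that a Taylor expansion in one variable suffices, because $|X_i|$ is
constant. Like \cite{gr23}, we work with the inner product of one summand
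with the sum, and we use the following known bounds
(\cite{luk}; \cite[(1.7) and Theorem 2.1]{gpr}). If $h''$ and $h'''$ are
bounded, then the chi-square Stein equation
$xf''(x)+\frac12(\nu-x)f'(x)=h(x)-\chi^2_{(\nu)}h$ has a solution with
\begin{equation}\label{factors}
\|f''\|\leq\|h''\|,\qquad\|f'''\|\leq\tfrac23\|h'''\|,\qquad
\|f^{(4)}\|\leq\frac4{\nu+6}\big(\|h''\|+3\|h'''\|\big).
\end{equation}

\begin{theorem}\label{optimal}
If $r\geq2$ and $h''$ and $h'''$ are bounded, then
\[
|\E h(F_r)-\chi^2_{(r-1)}h|\leq\frac{17(r-1)}n\big(\|h''\|+3\|h'''\|\big).
\]
\end{theorem}

\begin{proof}
Let $\nu=r-1$, $V=W-\xi_n$, $S=|V|^2+\nu/n$ and
$\Delta=2\langle V,\xi_n\rangle$, so that $F_r=S+\Delta$. Given $V$, the
variable $\Delta$ is symmetric with variance $4|V|^2/n$. Since
$F_r-\nu=\sum_i\langle\xi_i,W-\xi_i\rangle$ and the $\xi_i$ are exchangeable,
\begin{equation}\label{identity}
\E[(F_r-\nu)\phi(F_r)]=\tfrac n2\,\E[\Delta\,\phi(S+\Delta)]
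\end{equation}
for every function $\phi$. Taking $\phi=f'$ in (\ref{identity}) gives
\[
\E h(F_r)-\chi^2_{(\nu)}h
=\E\big[(S+\Delta)f''(S+\Delta)-\tfrac n4\Delta f'(S+\Delta)\big].
\]
Expand about $S$ and condition on $V$. Odd powers of $\Delta$ have mean
zero, and the terms in $f''(S)$ add up to
$(S-|V|^2)f''(S)=\nu f''(S)/n$. Hence
\begin{equation}\label{onevar}
|\E h(F_r)-\chi^2_{(\nu)}h|\leq\frac\nu n\|f''\|+\E\Delta^2\,\|f'''\|
+\Big(\frac12\E[S\Delta^2]+\frac n{24}\E\Delta^4\Big)\|f^{(4)}\|.
\end{equation}

We have $\E\Delta^2=4\E|V|^2/n\leq4\nu/n$. Taking $\phi(x)=x$ in
(\ref{identity}) now gives
\[
\E|V|^4\leq\E S^2\leq\E F_r^2\leq\nu(\nu+2).
\]
For $\E\Delta^4$ we use a standard representation of ranks. Realise $\pi_n$
as the ranks of independent uniform variables $\eta_1,\ldots,\eta_r$ with
mean $0$ and variance $1$. Then $X_n=\sqrt{1+1/r}\,\E[\eta\mid\pi_n]$. Since
$\E\eta_j^4\leq3$, Jensen's inequality gives
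$\E\langle v,X_n\rangle^4\leq3(1+1/r)^2|v|^4$ for all $v$. The coefficient of
$\|f^{(4)}\|$ in (\ref{onevar}) is therefore at most
\[
\frac2n\big\{1+(1+1/r)^2\big\}\nu(\nu+2)\leq\frac{4\nu(\nu+6)}n.
\]
By (\ref{factors}), the right-hand side of (\ref{onevar}) is at most
$\frac\nu n\{17\|h''\|+(48+\frac83)\|h'''\|\}$, as required.
\end{proof}

\subsection{Pearson's statistic}

From now on, $C$ denotes constants that depend only on $\lambda$ and
$(p_1,\ldots,p_r)$. Let $X_{ij}=(I_{ij}-p_j)/\sqrt{p_j}$, where $I_{ij}$
indicates that trial $i$ falls in cell $j$. Then $T_1=|W|^2$. The matrix
$\Sigma$ is the projection orthogonal to $(\sqrt{p_1},\ldots,\sqrt{p_r})$,
so again $|Z|^2\sim\chi^2_{(r-1)}$. The $X_{ij}$ are bounded, and by
Hoeffding's inequality each moment of $W$ is bounded uniformly in $n$. With
$P(w)=8+64\sum_tw_t^6$ we thus have $\alpha_i,\beta_i,\kappa_i\leq C$. Since
$h_4\leq h_6$, Theorem \ref{main}(i) gives
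\begin{equation}\label{pearson}
|\E h(T_1)-\chi^2_{(r-1)}h|\leq Cn^{-1}h_6,\qquad h\in C_b^6.
\end{equation}

\subsection{The power divergence statistics}

As in \cite{g22}, we write $T_\lambda$ as Pearson's statistic plus a cubic
term and a remainder. The cubic term is odd, so Lemma \ref{reflect} applies
to it directly. The next theorem contains \cite[Theorem 3.3]{gr16}, and gives
the rate conjectured there for all $\lambda$; for $\lambda>-1$ this rate is
due to \cite{g22}. When $\lambda\leq-1$, an empty cell makes $T_\lambda$
infinite. In that case we take $h$ bounded, and give $h(\infty)$ any value
in $[-\|h\|,\|h\|]$.

\begin{theorem}\label{pdthm}
Let $r\geq2$ and $h\in C_b^6$. For $\lambda>-1$,
\[
|\E h(T_\lambda)-\chi^2_{(r-1)}h|\leq Cn^{-1}h_6.
\]
For $\lambda\leq-1$ the same holds with $h_6+\|h\|$ in place of $h_6$.
\end{theorem}

\begin{proof}
Define $\psi\geq0$ by $\psi(0)=\psi'(0)=0$ and
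$\psi''(x)=2(1+x)^{\lambda-1}$. Since $\sum_j(U_j-np_j)=0$,
\[
T_\lambda=\sum_{j=1}^rnp_j\,\psi\big(W_j/\sqrt{np_j}\big).
\]
Suppose $\lambda>-1$, and let $m=\max\{4,\lambda+1\}$. The function $\psi$ is
continuous on $[-1,\infty)$, smooth near $0$, and $O(x^m)$ at infinity.
Hence
\begin{equation}\label{psi}
\big|\psi(x)-x^2-\tfrac{\lambda-1}3x^3\big|\leq C(x^4+|x|^m),
\qquad x\geq-1.
\end{equation}
It follows that $T_\lambda=T_1+n^{-1/2}b(W)+R$, where
$b(w)=\frac{\lambda-1}3\sum_jw_j^3/\sqrt{p_j}$ and $\E R^2\leq Cn^{-2}$.
Let $f(w)=h'(|w|^2)b(w)$. Expanding $h$ about $T_1$ gives
\[
|\E h(T_\lambda)-\E h(T_1)-n^{-1/2}\E f(W)|
\leq Cn^{-1}(\|h'\|+\|h''\|).
\]
The function $f$ is odd, and its third order partial derivatives are bounded
by $Ch_4P$, with $P$ as in Section 3.2. Lemma \ref{reflect} with $V=W$ gives
$|\E f(W)|\leq Cn^{-1/2}h_4$. Together with (\ref{pearson}), this proves the
first assertion.

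If $\lambda\leq-1$, replace $\psi(x)$ by $\psi(\max\{x,-1/2\})$. The new
function is non-negative and satisfies (\ref{psi}), so the argument above
applies to the modified statistic. That statistic equals $T_\lambda$ unless
$U_j<np_j/2$ for some $j$. By Chebyshev's inequality this event has
probability at most $\sum_j4/(np_j)$, so the replacement changes
$\E h(T_\lambda)$ by at most $Cn^{-1}\|h\|$.
\end{proof}

\end{document}
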